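# Privacy at a Quadratic Price: Lower Bounds for Matching One Posterior Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

When the log-likelihood is bounded by $B$, one posterior sample is $4B$-differentially private, and its error radius is at most twice that of the best estimator. Wang, Fienberg and Smola showed that in regular parametric models the privacy loss can be lowered to $\epsilon$ at an asymptotic cost of $1+4B/\epsilon$ in sample size. We determine how far these guarantees extend to finite samples in the sup norm. No private estimator improves the factor two with an amount of data independent of the dimension. Keeping the factor two, or any factor below three, can cost $\Omega(B^2/(\epsilon\log B))$ under pure privacy and $\Omega(B^{3/2}/(\epsilon\log^2B))$ under approximate privacy, whatever the mechanism. A linear cost becomes possible exactly at the factor three. Estimators that return a point of the parameter space, as every tempered posterior does, pay $\Theta(e^{2B}/\epsilon)$ for factors from two up to, but not including, four. For models that can be estimated from one record, we match these lower bounds up to logarithmic factors.

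## 1 Introduction

Wang, Fienberg and Smola (2015) observed that a posterior sample is $4B$-differentially private whenever $|\log p(x|\theta)|\le B$. Since $B$ is often large, their One-Posterior-Sample (OPS) estimator raises the posterior to the power $\epsilon/(4B)$ to obtain a smaller privacy loss $\epsilon$. Under the conditions of the Bernstein–von Mises theorem, they prove that OPS has asymptotic relative efficiency $1+4B/\epsilon$. They single out the $\ell_\infty$ norm as a setting where the resulting rate should be free of the dimension.

The untempered sample also has a guarantee that needs no regularity. If some estimator has error at most $r$ with high probability, then the sample has error at most $2r$. This raises two questions. Can a private estimator do better than $2r$? And can one keep the error $2r$ at privacy loss $\epsilon$ with $O(B/\epsilon)$ times as much data, as the asymptotic formula suggests?

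We show that both answers are negative for every private mechanism. Suppose one record suffices for sup-norm error $r$ without privacy. The table gives the worst-case number of records that an $\epsilon$-differentially private estimator needs for error $cr$, when $B$ is large and $\epsilon\le1$.

| Error factor | Any estimator | Estimator with values in $\Theta$ |
|---|---|---|
| $c<2$ | unbounded | unbounded |
| $2\le c<3$ | $B^2/\epsilon$, up to a factor $O(\log B)$ | order $e^{2B}/\epsilon$ |
| $3\le c<4$ | order $B/\epsilon$ | order $e^{2B}/\epsilon$ |
| $c\ge4$ | order $B/\epsilon$ | order $B/\epsilon$ |

The main result is the quadratic entry, which covers the accuracy of a posterior sample.

- **It holds at every sample size.** For each $n$ there is a model where $n$ records give error $r$, while error below $3r$ needs $\Omega(nB^2/(\epsilon\log B))$ records under $\epsilon$-differential privacy.
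- **Approximate privacy does not restore a linear cost.** The exponent $2$ becomes $3/2$. For fixed $n$, both exponents are optimal.

Section 3 proves the lower bounds and Section 4 gives matching estimators. We compare with earlier work, and credit the ideas we use, in Section 5.

## 2 Notations and Preliminary

A model consists of a prior $\pi$ on $\Theta\subset\mathbb R^D$ and densities $p(x|\theta)$ with respect to a common measure on $\mathcal X$. We write $P_\theta$ for the law of one record. The model is **$B$-bounded** if $|\log p(x|\theta)|\le B$ everywhere. The dimension $D$ is arbitrary, $\|\cdot\|$ is the sup norm, and logarithms are natural. Unless stated otherwise, probabilities are over $\theta\sim\pi$, i.i.d. records from $P_\theta$, and the randomness of the estimator.

### 2.1 Differential privacy

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
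$$\mathbb P(\mathcal A(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(X')\in E)+\delta$$
for every event $E$ and all datasets $X,X'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

We assume $0<\epsilon\le1$, except where we discuss the untempered posterior sample and in Theorem 6. We use the following standard facts (Dwork and Roth, 2014).

- Postprocessing preserves privacy.
- The adaptive composition of $T$ algorithms that are $\epsilon_0$-DP is $T\epsilon_0$-DP. It is also $\big(\epsilon_0\sqrt{2T\log(1/\delta)}+T\epsilon_0(e^{\epsilon_0}-1),\ \delta\big)$-DP.
- Suppose one record changes each of $K$ scores by at most $1/N$. The exponential mechanism (McSherry and Talwar, 2007) picks an index with probability proportional to $\exp(\epsilon_0N\cdot\mathrm{score}/2)$. It is $\epsilon_0$-DP, and it misses the best score by more than $a$ with probability at most $Ke^{-\epsilon_0Na/2}$.

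We also need a version of a lemma of Karwa and Vadhan (2018).

**Lemma 2.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $N$ records. Let $P,P'$ have total variation distance at most $1/L$, where $\epsilon N\le L/3$. Then for every event $E$,
$$P^N(\mathcal A\in E)\le 2\,P'^N(\mathcal A\in E)+2N\delta/L.$$

*Proof.* Switch the records from $P'$ to $P$ one at a time. At a given step, let $h(x)$ be the probability of $E$ when the record being switched equals $x$. Privacy gives $\sup h\le e^\epsilon\inf h+\delta$. Since $e^\epsilon-1\le2\epsilon$,
$$Ph-P'h\le\frac{\sup h-\inf h}{L}\le\frac{2\epsilon\,P'h+\delta}{L}.$$
Iterate $N$ times and use $(1+2\epsilon/L)^N\le e^{2/3}<2$. ∎

### 2.2 Accuracy

**Definition 3.** A model is **$(n,r)$-estimable** if some function $f:\mathcal X^n\to\mathbb R^D$ satisfies $\mathbb P(\|f(X)-\theta\|>r)\le0.01$. An estimator $\mathcal A$ **reaches radius $R$** if $\mathbb P(\|\mathcal A(X)-\theta\|\le R)\ge0.9$. It is **proper** if its values lie in $\Theta$.

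The table in the introduction describes the least $N$ for which every $B$-bounded, $(1,r)$-estimable model has an $\epsilon$-DP estimator on $N$ records that reaches radius $cr$. Our benchmark is the following known fact.

**Proposition 4.** In a $B$-bounded, $(n,r)$-estimable model, one posterior sample $\tilde\theta$ given $n$ records is proper and $4B$-DP. It satisfies $\mathbb P(\|\tilde\theta-\theta\|>2r)\le0.02$.

*Proof.* Privacy is proved by Wang, Fienberg and Smola (2015, Section 3.1). The pairs $(X,\tilde\theta)$ and $(X,\theta)$ have the same law. So with probability at least $0.98$, both $\tilde\theta$ and $\theta$ lie within $r$ of $f(X)$. ∎

The next lemma turns a set system into a parameter space.

**Lemma 5.** Let $\Theta$ and $V$ be finite sets, and let $V_\theta\subset V$ for each $\theta\in\Theta$. Their elements can be placed at distinct points of some $\mathbb R^D$, at mutual distances at most $6$, so that:

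1. $\|v-\theta\|=1$ whenever $v\in V_\theta$;
2. if $0<\|\theta-\theta'\|<4$, then $V_\theta$ meets $V_{\theta'}$;
3. if $0<\|\theta-\theta'\|<6$, then some $V_{\theta''}$ meets both $V_\theta$ and $V_{\theta'}$.

*Proof.* Form the bipartite graph that joins $\theta$ to each $v\in V_\theta$. Let $d$ be the minimum of the graph distance and $6$. The Fréchet embedding $u\mapsto(d(u,u'))_{u'}$ is an isometry into the sup norm. The claims follow because paths between elements of $\Theta$ have even length. ∎

## 3 Lower bounds

### 3.1 The factor two cannot be improved

The first example works for every $B>0$ and every privacy loss, however large.

**Theorem 6.** Let $b=1-e^{-B}$. Let $\theta$ be uniform on $\{\pm be_1,\dots,\pm be_D\}$, and let $p(x|\theta)=1+\langle\theta,x\rangle$ with respect to the uniform distribution on $\{\pm1\}^D$. This model is $B$-bounded. It is $(n,b/2)$-estimable with $n=\lceil10/b^2\rceil$, and with $n=1$ if $B\ge4$. For every $\epsilon>0$, every $(\epsilon,\delta)$-DP estimator on $N$ records satisfies
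$$\mathbb P(\|\mathcal A(X)-\theta\|<b)\le\frac12+\frac N2\left(\frac{e^\epsilon2^{N/2}}{\sqrt D}+\delta\right).$$

*Proof.* Boundedness follows from $e^{-B}=1-b\le p\le1+b\le e^B$.

Write $\theta=\sigma be_J$. Let $f$ be $b/2$ times the coordinatewise sign of $\sum_ix_i$, with $\operatorname{sign}(0)=1$. Its error is $b/2$ unless the sign at $J$ is wrong. That event has probability at most $e^{-nb^2/2}$, and exactly $e^{-B}/2$ when $n=1$.

Now let $s\in\{\pm1\}^D$ be the sign vector of $\mathcal A(X)$. Error below $b$ forces $s_J=\sigma$, which has probability $(1+\mathbb E[\sigma s_J])/2$. Let $\mathbb E_0$ denote expectation under uniform records, and put $\Lambda^\sigma_{ij}=\prod_{k\le i}(1+\sigma bx_{kj})$. Then
$$\mathbb E[\sigma s_J]=\frac1{2D}\sum_{\sigma,j}\sigma\,\mathbb E_0\big[s_j(\Lambda^\sigma_{Nj}-1)\big].$$
Telescoping the product gives
$$\mathbb E[\sigma s_J]=\frac b2\sum_{\sigma}\sum_{i=1}^N\mathbb E_0Y_{\sigma i},\qquad Y_{\sigma i}=\frac1D\sum_js_j\Lambda^\sigma_{i-1,j}\,x_{ij}.$$

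Fix $\sigma$ and $i$. Define $Y'$ like $Y_{\sigma i}$, except that $s$ is computed from the dataset in which $x_i$ is replaced by an independent copy. Both variables are bounded in absolute value by $H=D^{-1}\sum_j\Lambda^\sigma_{i-1,j}$, and $\mathbb E_0H=1$. Condition on the two datasets, apply privacy to the tail probabilities, and integrate over $[0,H]$. This gives
$$\mathbb E_0|Y_{\sigma i}|\le e^\epsilon\,\mathbb E_0|Y'|+\delta.$$
In $Y'$, the signs $x_{ij}$ are independent of their coefficients. Hence $\mathbb E_0Y'^2=(1+b^2)^{i-1}/D\le2^N/D$. Summing over $\sigma$ and $i$ proves the bound. ∎

Letting $D\to\infty$ gives the first row of the table.

### 3.2 Keeping the factor two has a superlinear cost

**Theorem 7.** There are absolute constants $B_0,c_0>0$ such that the following holds for all $B\ge B_0$ and $n\ge1$.

(a) There is a $B$-bounded, $(n,1)$-estimable model in which every $\epsilon$-DP estimator that reaches a radius below $3$ uses
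$$N\ge c_0\,\frac{nB^2}{\epsilon\log B}\quad\text{records.}$$

(b) There is a $B$-bounded, $(n,1)$-estimable model in which every $(\epsilon,\delta)$-DP estimator with $\delta\le\epsilon/B^2$ that reaches a radius below $3$ uses
$$N\ge c_0\,\frac{nB^{3/2}}{\epsilon\log^2B}\quad\text{records.}$$

In both models the parameter is a clique in a graph, and a record is one of its vertices. The cliques within distance less than $3$ of an estimate must touch one another. Without privacy, an estimator can arrange this by naming a vertex it has seen. We show that a private estimator must instead locate the hyperparameter $\tau$ from which the clique was drawn. We then choose graphs in which a vertex takes about $B$ bits to describe, while $\tau$ takes nearly $B^2$.

Throughout this subsection $B$ is sufficiently large.

**The construction.** The ingredients are:

- a finite set $Z$ with $|Z|\le e^{0.8B}$;
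- a reflexive and symmetric relation $\approx$ on $Z$;
- a random hyperparameter $\tau$, with a distribution $Q_\tau$ on $Z$ for each of its values;
- a positive integer $L\le B^2$.

Call $\tau$ and $\tau'$ **separated** if independent draws $z\sim Q_\tau$ and $z'\sim Q_{\tau'}$ satisfy $\mathbb P(z\approx z')\le2B^{-6}$.

Take $\Theta=Z^L$. The prior draws $\tau$ and then draws $\theta_1,\dots,\theta_L$ i.i.d. from $Q_\tau$. Call $\theta$ a **clique** if $\theta_j\approx\theta_k$ for all $j,k$. Place $\Theta$ and $V=Z$ in $\mathbb R^D$ by Lemma 5, with $V_\theta=\{\theta_1,\dots,\theta_L\}$ for cliques and $V_\theta=\varnothing$ otherwise.

A record is an element of $[L]\times Z$. With probability $1-1/B$ it is $(j,\theta_j)$ for a uniform $j$, and otherwise it is uniform. Each record has probability between $1/(BL|Z|)\ge e^{-B}$ and $1$, so the model is $B$-bounded. The estimator $f(j,z)=z$ satisfies
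$$\mathbb P(\|f(x)-\theta\|>1)\le\frac1B+\mathbb P(\theta\text{ is not a clique}).\tag{1}$$

**Lemma 8.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $N$ records, with $\epsilon N\le L/3$. There is a function $\hat\tau$ of its output, taking values among the hyperparameters, such that
$$\mathbb P(\|\mathcal A(X)-\theta\|<3)\le\mathbb P(\hat\tau\text{ and }\tau\text{ are not separated})+4N\delta+\frac6B.$$

*Proof.* Replace the output by the set $W=\{\theta':\|\mathcal A(X)-\theta'\|<3\}$. This is a postprocessing with finitely many values. Any two members of $W$ are at distance less than $6$. By Lemma 5(3), or by reflexivity when they coincide,
$$\theta,\theta'\in W\quad\Longrightarrow\quad\theta_j\approx\theta'_k\ \text{ for some }j,k.\tag{2}$$

Let $\mu_\tau$ be the law of $W$ given $\tau$. Let $\mu_{\tau,j,z}$ be its law given also $\theta_j=z$. Changing one entry of $\theta$ moves $P_\theta$ by at most $1/L$ in total variation, and the entries are independent given $\tau$. Averaging Lemma 2 therefore gives
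$$\mu_{\tau,j,z}(E)\le2\mu_\tau(E)+2N\delta/L.$$

Take $E=\{w:\mu_{\tau,j,z}(w)>4\mu_\tau(w)\}$. The first term on the right is then at most $\mu_{\tau,j,z}(E)/2$, so $\mu_{\tau,j,z}(E)\le4N\delta/L$. By a union bound over $j$, the event
$$G=\{\mu_{\tau,j,\theta_j}(W)\le4\mu_\tau(W)\text{ for all }j\}$$
has probability at least $1-4N\delta$. By Bayes' rule, whenever $\mu_\tau(w)>0$,
$$\mathbb P(\theta_j=z,\ G\mid W=w,\tau)\le4Q_\tau(z).\tag{3}$$

Define $s(w,\tau)=\mathbb P(\theta\in w,\ G\mid W=w,\tau)$, with $s=0$ if $\mu_\tau(w)=0$. Suppose $\tau,\tau'$ are separated and both give $w$ positive probability. Draw $\theta$ and $\theta'$ independently from the conditional laws given $(w,\tau)$ and $(w,\tau')$. By (2), (3) and a union bound over $j,k$,
$$s(w,\tau)\,s(w,\tau')\le L^2\cdot16\cdot2B^{-6}<(6/B)^2.$$

Let $\hat\tau(w)$ be any hyperparameter with $s(w,\hat\tau(w))>6/B$, chosen arbitrarily if there is none. Then $s(w,\tau)\le6/B$ for every $\tau$ separated from $\hat\tau(w)$. The lemma follows from
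$$\mathbb P(\theta\in W)\le\mathbb E\,s(W,\tau)+4N\delta.\qquad∎$$

*Proof of Theorem 7(a) for $n=1$.* Choose a prime $q\in[B^6,3B^6]$, and put
$$m=\lfloor0.4B/\log q\rfloor,\qquad L=\lfloor B^2\rfloor,\qquad Z=\mathbb F_q^m\times\mathbb F_q^m.$$
Let $\tau$ be a uniform symmetric $m\times m$ matrix over $\mathbb F_q$. Let $Q_\tau$ be the law of $(u,\tau u)$ for uniform $u$. Define
$$(u,v)\approx(u',v')\iff u^\top v'=u'^\top v.$$

For draws from $Q_\tau$ and $Q_{\tau'}$, this condition reads $u^\top(\tau'-\tau)u'=0$. If $\tau=\tau'$, it always holds. So $\theta$ is a clique almost surely, and the model is $(1,1)$-estimable by (1).

If $\tau\ne\tau'$, then $(\tau'-\tau)u'$ vanishes with probability at most $1/q$. When it does not vanish, it is orthogonal to $u$ with probability $1/q$. Thus any two distinct matrices are separated.

There are at least $q^{m^2/2}$ symmetric matrices, and
$$\tfrac12m^2\log q=(1-o(1))\frac{B^2}{75\log B}.$$
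Suppose $\mathcal A$ is $\epsilon$-DP and $\epsilon N\le B^2/(100\log B)$, so that $\epsilon N\le L/3$. On any dataset, the law of $\hat\tau$ is at most $e^{\epsilon N}$ times its law on a fixed dataset. Hence
$$\mathbb P(\hat\tau=\tau)\le e^{\epsilon N}q^{-m^2/2}\le1/B.$$
Lemma 8 now gives
$$\mathbb P(\|\mathcal A(X)-\theta\|<3)\le7/B.\tag{4}$$
This proves the claim. ∎

Approximate privacy defeats this example, because about $m$ records determine $\tau$ exactly and a stable answer can be released. For part (b) we use a real matrix whose rows are observed with noise.

*Proof of Theorem 7(b) for $n=1$.* Put
$$t=\lceil30000\log B\rceil,\qquad m=\lfloor B/t\rfloor,\qquad L=\left\lfloor\frac{m^{3/2}}{100\sqrt t}\right\rfloor.$$
Then $L$ has order $B^{3/2}/\log^2B$.

Let $\tau$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and uniform on $[-1,1]$. Write $\langle\tau,\tau'\rangle=m^{-2}\sum_{a,b}\tau_{ab}\tau'_{ab}$.

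A draw from $Q_\tau$ is a list $z=(i_k,v_k)_{k\le t}$ of independent pairs. In each pair, $i_k$ is uniform on $[m]$. Given $i_k$, the vector $v_k\in\{\pm1\}^m$ has independent coordinates with $\mathbb Ev_k(b)=\tau_{i_kb}$. Thus $|Z|=(m2^m)^t\le e^{0.8B}$. Define
$$z\approx z'\iff z=z'\quad\text{or}\quad\frac1t\sum_{k=1}^tv_k(i'_k)\,v'_k(i_k)\ge0.3.$$

**Cliques and separation.** For independent draws from $Q_\tau$ and $Q_{\tau'}$, the $t$ summands are i.i.d. signs. By symmetry of the matrices, their mean is $\langle\tau,\tau'\rangle$. By Hoeffding's inequality, their average deviates by $0.02$ in a given direction with probability at most $e^{-t/5000}\le B^{-6}$. Also $\mathbb P(z=z')\le m^{-t}\le B^{-6}$. Therefore
$$\langle\tau,\tau'\rangle\le0.28\quad\Longrightarrow\quad\tau\text{ and }\tau'\text{ are separated}.\tag{5}$$

The variable $\langle\tau,\tau\rangle$ has mean $1/3$ and variance $O(m^{-2})$. So it is at least $0.32$ except with probability $O(m^{-2})$. It follows that $\theta$ fails to be a clique with probability at most $O(m^{-2})+L^2B^{-6}\le1/B$. By (1), the model is $(1,1)$-estimable.

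**A private $\hat\tau$ has little correlation with $\tau$.** Suppose $\epsilon N\le L/3$. Since $\delta\le\epsilon/B^2$, we have $N\delta\le B^{-1/2}$.

We use the fingerprinting identity. Let $y$ be uniform on $[-1,1]$, and given $y$ let $\xi_1,\dots,\xi_K$ be i.i.d. signs with mean $y$. For a bounded randomized function $F$ of these signs,
$$\mathbb E\Big[F\sum_l(\xi_l-y)\Big]=2\,\mathbb E[Fy].\tag{6}$$
To verify it, set $g(y)=\mathbb E[F\mid y]$. Differentiating the likelihood shows that the left side equals $\mathbb E[(1-y^2)g'(y)]$. Integration by parts gives the right side.

Let $\omega_{ab}=2$ for $a\ne b$ and $\omega_{aa}=1$. For the entry $\theta_j=(i_k,v_k)_{k\le t}$, define
$$Y_j=\sum_{k=1}^t\sum_{b=1}^m\omega_{i_kb}\,\hat\tau_{i_kb}\,\big(v_k(b)-\tau_{i_kb}\big).$$
Fix $a\le b$, and condition on all row indices in $\theta$ and on the other entries of $\tau$. Apply (6) with $y=\tau_{ab}$, $F=\hat\tau_{ab}$, and all signs in $\theta$ that observe $\tau_{ab}$ or $\tau_{ba}$. Summing over $a\le b$ with weights $\omega_{ab}$ gives
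$$\sum_{j=1}^L\mathbb EY_j=2m^2\,\mathbb E\langle\hat\tau,\tau\rangle.\tag{7}$$

Define $Y'_j$ like $Y_j$, except that $\hat\tau$ is computed from records generated after $\theta_j$ is replaced by an independent draw from $Q_\tau$. Given $\tau$, this new estimate and the row indices, $Y_j'$ is a sum of $tm$ independent centered terms. Each has variance at most $4$. So
$$\mathbb E(Y'_j)_+=\tfrac12\mathbb E|Y'_j|\le\sqrt{tm}.$$

Both $|Y_j|$ and $|Y_j'|$ are at most $4tm$. Condition on $\tau$ and on the two parameters, apply Lemma 2 to the upper tails, and integrate over $[0,4tm]$. We obtain
$$\mathbb EY_j\le2\sqrt{tm}+8tmN\delta/L.$$
With (7), this gives
$$\mathbb E\langle\hat\tau,\tau\rangle\le\frac{L\sqrt t}{m^{3/2}}+\frac{4tN\delta}{m}\le0.01+o(1).$$

**Conclusion.** Let $\rho$ be the probability that $\hat\tau$ and $\tau$ are not separated. By (5), and since $\langle\hat\tau,\tau\rangle\ge-1$,
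$$\mathbb E\langle\hat\tau,\tau\rangle\ge0.28\rho-(1-\rho).$$
Hence $\rho\le0.79+o(1)$. By Lemma 8, $\mathbb P(\|\mathcal A(X)-\theta\|<3)\le0.8$ whenever $\epsilon N\le L/3$. ∎

*Proof of Theorem 7 for general $n$.* Let $\alpha=\min\{1,6/n\}$. In either model, keep each record with probability $\alpha$ and otherwise replace it by a blank symbol. Use the dominating measure that gives mass $1-\alpha$ to the blank and mass $\alpha$ to each original record. The densities are then $1$ at the blank and $p(x|\theta)$ elsewhere, so the new model is $B$-bounded.

Applying $f$ to the first nonblank among $n$ records fails with probability at most $e^{-6}+2/B\le0.01$. So the new model is $(n,1)$-estimable.

A private estimator on $N$ new records gives one on $N'=\lceil100\alpha N\rceil$ original records. Draw the pattern of blanks, fill the other positions with the original records in order, and return $0$ if more than $N'$ are needed. Each record is used at most once, so privacy is unchanged. By Markov's inequality, the success probability falls by at most $0.01$.

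Since $0.89>0.8$, the bounds just proved apply to $N'$. The theorem follows from $N'\le600N/n+1$. ∎

We add three remarks.

1. The gap also holds for expected error. In model (a) with $n=1$, the Bayes risk is at most $1+5/B$, and one posterior sample has risk at most $2+10/B$. By (4), every $\epsilon$-DP estimator with $N\le B^2/(100\epsilon\log B)$ has risk at least $3-21/B$.
2. The theorem limits privacy amplification. No general method turns a $4B$-DP estimator into an $\epsilon$-DP estimator with $O(B/\epsilon)$ times the data while enlarging its error radius by a factor below $3/2$.
3. The proof uses only the triangle inequality on the output. It therefore applies in any metric space that contains these finite metrics isometrically, such as matrices under the operator norm.

### 3.3 Estimators that stay in the parameter space

A tempered posterior returns a point of $\Theta$, whatever its prior and temperature. So does any exponential mechanism over $\Theta$. For such estimators the cost is exponential.

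**Theorem 9.** Let $B$ be sufficiently large and $q=\lfloor e^{2B}/100\rfloor$.

(a) There is a $B$-bounded, $(1,1)$-estimable model in which every proper $(\epsilon,\delta)$-DP estimator with $\epsilon N\le\lfloor q/4\rfloor/3$ satisfies
$$\mathbb P(\|\mathcal A(X)-\theta\|<4)\le\tfrac12+2N\delta.$$

(b) For every $c$, there is a $B$-bounded, $(1,1)$-estimable model in which every $\epsilon$-DP estimator that reaches radius $c$, proper or not, uses $N\ge\log(0.9q)/\epsilon$ records.

*Proof.* (a) Let $L=\lfloor q/4\rfloor$, and let $\theta$ be uniform on $[q]^L$. A record is a pair $(j,a)$ with $j$ uniform on $[L]$. With probability $0.99$ we set $a=\theta_j$, and otherwise $a$ is uniform on $[q]$.

The probability of a record takes two values, whose ratio is $1+99q\le e^{2B}$. So the model is $B$-bounded with respect to a suitable multiple of counting measure. Apply Lemma 5 with $V=[L]\times[q]$ and $V_\theta=\{(j,\theta_j):j\le L\}$. Returning the record itself shows that the model is $(1,1)$-estimable.

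By Lemma 5(2), a proper estimate $\hat\theta$ with error below $4$ has $\hat\theta_j=\theta_j$ for some $j$. Lemma 2 gives
$$\mathbb P(\hat\theta_j=a\mid\theta_j=a)\le2\,\mathbb P(\hat\theta_j=a)+2N\delta/L.$$
Averaging over $a$ yields $\mathbb P(\hat\theta_j=\theta_j)\le2/q+2N\delta/L$. Now sum over $j$.

(b) This is the usual packing argument. Take the same likelihood with $L=1$, and place the $q$ parameters at mutual distance greater than $2c$. One record names $\theta$ with probability at least $0.99$. The balls of radius $c$ are disjoint, so comparison with a fixed dataset bounds the success probability of an $\epsilon$-DP estimator by $e^{\epsilon N}/q$. ∎

## 4 Matching estimators

### 4.1 Upper bounds

The following theorem supplies the upper bounds in the table.

**Theorem 10.** Let $B\ge1$. In every $B$-bounded, $(1,r)$-estimable model:

(a) Radius $2r$ is reached by an $\epsilon$-DP estimator on $O(B^2/\epsilon)$ records. For $0<\delta\le1/e$, it is also reached by an $(\epsilon,\delta)$-DP estimator on $O(B^{3/2}\sqrt{\log(1/\delta)}/\epsilon)$ records.

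(b) With $O(B/\epsilon)$ records, an $\epsilon$-DP estimator reaches radius $3r$, and a proper one reaches radius $4r$.

(c) With $\lceil19e^{2B}/\epsilon\rceil$ records, a proper $\epsilon$-DP estimator reaches radius $2r$.

*Proof.* We first reduce the problem to $e^{O(B)}$ counting queries, whatever the dimension.

Let $f$ be the non-private estimator, and let $\mu$ be the prior predictive law of a record. Then $P_\theta\le e^{2B}\mu$ for all $\theta$. By Markov's inequality, a set of parameters of prior mass at least $0.96$ satisfies
$$P_\theta(\|f(x)-\theta\|\le r)\ge3/4.\tag{8}$$

Draw $M=\lceil7e^{2B}\rceil$ independent records from $\mu$, and let $y_1,\dots,y_M$ be their images under $f$. If $\theta$ satisfies (8), then some $y_l$ lies within $r$ of it, except with probability at most $e^{-21/4}<0.01$.

Call $\theta$ **covered** if it satisfies (8) and lies within $r$ of some $y_l$. By averaging, we can fix the $y_l$, independently of the data, so that covered parameters have prior mass at least $0.95$. Discard every $y_l$ that is not within $r$ of a point of $\Theta$.

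Put $A_l=\{x:\|f(x)-y_l\|\le2r\}$. For covered $\theta$, the triangle inequality and (8) give
$$\|y_l-\theta\|\le r\ \Longrightarrow\ P_\theta(A_l)\ge\tfrac34,\qquad\quad P_\theta(A_l)>\tfrac14\ \Longrightarrow\ \|y_l-\theta\|\le3r.\tag{9}$$

Let $\hat P$ be the empirical distribution. If $N\ge512\log(200M)$, then Hoeffding's inequality shows that, with probability at least $0.99$,
$$\max_l|\hat P(A_l)-P_\theta(A_l)|\le1/32.\tag{10}$$
In parts (a) and (b), we work on the event that $\theta$ is covered and (10) holds.

**Part (a).** We answer all the queries by private multiplicative weights.

> **Algorithm 1 (center of the consistent parameters).** Set $\nu_1=\mu$ and $T=\lceil1024B\rceil$.
>
> 1. For $k=1,\dots,T$, choose a pair $(l_k,\sigma_k)$ with $\sigma_k=\pm1$ by the $\epsilon_0$-DP exponential mechanism with score $\sigma(\hat P(A_l)-\nu_k(A_l))$. Then set $\nu_{k+1}(dx)\propto\exp(\sigma_k\mathbf 1_{A_{l_k}}(x)/8)\,\nu_k(dx)$.
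> 2. Let $\bar\nu=T^{-1}\sum_{k\le T}\nu_k$. Let $C$ be the set of covered $\theta'$ with $\max_l|P_{\theta'}(A_l)-\bar\nu(A_l)|\le1/8$.
> 3. Return the center of the smallest axis-parallel box containing $C$, or $0$ if $C$ is empty.

The algorithm is $\epsilon$-DP for $\epsilon_0=\epsilon/T$. It is $(\epsilon,\delta)$-DP for $\epsilon_0=\epsilon/(2\sqrt{2T\log(1/\delta)})$.

Take $N\ge(64/\epsilon_0)\log(200MT)$, which has the stated order in both cases. Then, with probability at least $0.99$, every selected score is within $1/32$ of the best.

By Hoeffding's lemma,
$$\mathrm{KL}(P_\theta\|\nu_{k+1})\le\mathrm{KL}(P_\theta\|\nu_k)-\tfrac18\sigma_k(P_\theta-\nu_k)(A_{l_k})+\tfrac1{512}.$$
Since $\mathrm{KL}(P_\theta\|\mu)\le2B$, summing over $k$ gives
$$\frac1T\sum_k\sigma_k(P_\theta-\nu_k)(A_{l_k})\le\frac{16B}T+\frac1{64}\le\frac1{32}.$$
By (10) and the accuracy of the selections,
$$\max_l|(P_\theta-\nu_k)(A_l)|\le\sigma_k(P_\theta-\nu_k)(A_{l_k})+\tfrac3{32}.$$
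Averaging over $k$ shows that $\theta\in C$.

It remains to bound the diameter of $C$. Take $\theta',\theta''\in C$, and choose $y_l$ within $r$ of $\theta'$. By (9), $P_{\theta'}(A_l)\ge3/4$. The definition of $C$ then gives $P_{\theta''}(A_l)\ge1/2$, so $\|y_l-\theta''\|\le3r$ by (9) again.

Thus $C$ has diameter at most $4r$. In the sup norm, the center of its bounding box is within $2r$ of all its points. The total failure probability is at most $0.07$.

**Part (b).** Choose one index $l$ by the $\epsilon$-DP exponential mechanism with score $\hat P(A_l)$. Take $N\ge(64/\epsilon)\log(100M)$. Except with probability $0.01$, (9) and (10) give
$$P_\theta(A_l)\ge\tfrac34-\tfrac3{32}>\tfrac14.$$
So $\|y_l-\theta\|\le3r$. For a proper estimate, return a fixed point of $\Theta$ within $r$ of $y_l$.

**Part (c).** With probability $1/20$, return a sample from the prior. Otherwise choose one record uniformly and return a posterior sample given that record. By Proposition 4, the error exceeds $2r$ with probability at most $0.07$.

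The density of the output with respect to $\pi$ is
$$\frac1{20}+\frac{19}{20N}\sum_{i=1}^N\frac{p(x_i|\theta)}{\int p(x_i|\theta')\,\pi(d\theta')}.$$
Each ratio in the sum lies in $[0,e^{2B}]$. Changing one record therefore multiplies the density by at most $1+19e^{2B}/N\le e^\epsilon$. ∎

### 4.2 Discussions and caveats

**Finite samples and asymptotics.** Our results do not contradict the efficiency formula $1+4B/\epsilon$, which concerns a fixed regular model as $n\to\infty$. They show that boundedness of the log-likelihood alone cannot give its finite-sample analogue, for OPS or for any replacement.

**Larger $n$.** Theorem 7 holds for every $n$. Theorem 10 applies to an $(n,r)$-estimable model if we group records into blocks of $n$ and replace $B$ by $nB$. The exponents $2$ and $3/2$ are therefore optimal for each fixed $n$. We have not determined the joint dependence on $n$ and $B$.

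**Dimension and computation.** The models of Theorem 7 have dimension $\exp(O(B^3))$. The lower bounds hold for estimators with unlimited running time, and we make no claim that the estimators of Theorem 10 are efficient.

## 5 Related work

The privacy of posterior sampling was studied by Mir (2013), Dimitrakakis et al. (2014), and Wang, Fienberg and Smola (2015). Zhou and Liu (2026) give a recent treatment under weaker conditions. In particular models, one can beat the efficiency of OPS. Smith (2008) and Foulds et al. (2016) obtain asymptotic efficiency in parametric families. Chen et al. (2026) obtain nearly Bayes-optimal error for high-dimensional Gaussian means and regression. Theorems 6 and 7 show that such results have no general counterpart in the sup norm.

The closest earlier separation is due to Bun, Kamath, Mouzakis and Singhal (2024). They construct distributions on records of about $d$ bits that can be learned to a fixed accuracy from $O(1)$ records, while approximate privacy needs $\Omega(\sqrt d/\epsilon)$. After mixing in a little uniform noise, this is a cost of order $\sqrt B/\epsilon$. Packing arguments (Hardt and Talwar, 2010) give order $B/\epsilon$ under pure privacy. Theorem 7 gains nearly a factor $B$ over each of these. We know of no earlier lower bound for estimation in a norm that is superlinear in $B$ at the accuracy of a posterior sample. Afzali et al. (2026) prove that classes learnable at every accuracy are privately learnable. Their reduction runs the non-private learner at a much finer accuracy, so it answers a different question.

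In private query release, the rates $\log|\mathcal X|\log|\mathcal Q|$ and $\sqrt{\log|\mathcal X|}\log|\mathcal Q|$ have the same shape as ours (Blum, Ligett and Roth, 2008; Hardt and Rothblum, 2010; Bun, Ullman and Vadhan, 2014). There, the factor $\log|\mathcal Q|$ is needed even without privacy. Lemma 8 forces both factors in a problem that a single record solves.

Several of our tools are borrowed.

- The symmetric-matrix consistency check comes from the key distribution scheme of Blom (1984).
- Identity (6) and the correlation argument are standard fingerprinting techniques (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015).
- The family in Theorem 6 is the familiar one-sparse mean problem, used for local privacy by Duchi, Jordan and Wainwright (2013).
- Step 1 of Algorithm 1 is private multiplicative weights (Hardt and Rothblum, 2010; Hardt, Ligett and McSherry, 2012).
- Theorem 10(b) follows the sample-and-aggregate idea of Nissim, Raskhodnikova and Smith (2007), and Theorem 10(c) follows the subsampling idea of Kasiviswanathan et al. (2011).

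Theorem 9(a) is close in spirit to the lower bound for private sampling of Raskhodnikova et al. (2021). Sharp approximation factors that differ for proper and improper estimators also occur in non-private hypothesis selection (Bousquet, Kane and Moran, 2019).

## 6 Conclusion and future work

In the sup norm, one posterior sample has the best approximation factor that a private estimator can guarantee independently of the dimension. Keeping that accuracy at a smaller privacy loss has a nearly quadratic cost in $B$, and an exponential cost if the estimate must be a parameter of the model. Under pure privacy, a linear cost requires the factor three, or four for proper estimators.

Three questions remain. The first is whether $O(nB^2/\epsilon)$ records suffice for radius $2r$ uniformly in $n$. The second is to close the logarithmic gaps between Theorems 7 and 10. The third is to identify the norms in which a superlinear regime occurs.
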